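# Optimal Regularization for Learning with Factored Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to regularize a matrix is to write it as a sum of rank-one terms and penalize the two factors in chosen norms. The trace norm and the group Lasso norm arise in this way, and both have strongly convex regularizers whose range is logarithmic in the dimension. We determine what happens for arbitrary factor norms. If two $d$-dimensional norms have regularizers of range $\Delta$, their factorization norm has one of range $O(\sqrt{d\Delta\log d})$. In the worst case the resulting learning rate is optimal up to logarithms, for every algorithm and even for i.i.d. data. For $k$ tasks sharing a representation, the worst-case range is $\Theta(\sqrt{k\Delta})$ when $\log k\lesssim\Delta\le k$. Polylogarithmic bounds fail already when both factors carry the group norm $\ell_2(\ell_1)$. The construction behind this last result also embeds $\ell_1^n$ almost isometrically into the $4$-linear forms on $\ell_4^N$, with $N$ quasi-polynomial in $n$.

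## 1 Introduction

When the parameters of a learning problem form a matrix, prior knowledge is often about its factors. We may believe that the tasks share a few predictors, and that each predictor is sparse, group sparse, or small in some other norm. Given normed spaces $E$ and $F$, such a belief is expressed by the *factorization norm*, also called the projective tensor norm:

$$\|W\|_{E\otimes F}=\inf\Big\{\sum_j\|u_j\|_E\|v_j\|_F\ :\ W=\sum_j u_jv_j^\top\Big\}.$$

Kakade, Shalev-Shwartz and Tewari [19] analyze matrix learning through strong convexity. In their method a norm is judged by one number, which we denote by $\Delta$. It is the smallest range of a $1$-strongly convex function on the unit ball. After $T$ examples, average regret and excess risk are both $O(\sqrt{\Delta/T})$.

Three of their four main examples are factorization norms: the entrywise norm $\ell_1\otimes\ell_1$, the group Lasso norm $\ell_2\otimes\ell_1$, and the trace norm $\ell_2\otimes\ell_2$. In each case $\Delta$ is logarithmic in the dimension. They also give a rule for building regularizers when one norm is nested inside another.

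A systematic theory of matrix regularization needs a corresponding rule for factorization. If $E$ and $F$ are easy to learn with, how hard can $E\otimes F$ be? The examples suggest a logarithmic cost. Counting parameters gives $\Delta(E\otimes F)=O(d)$ for $d$-dimensional factors, and we know of no better general bound. We show that the answer is $\sqrt d$, up to logarithms.

### 1.1 Our Contributions

- **A regularizer for every factorization norm.** We prove $\Delta(E\otimes F)=O(\sqrt{d\Delta\log d})$ whenever $E,F$ have dimension at most $d$ and $\Delta(E),\Delta(F)\le\Delta$ (Theorem 6). No symmetry or coordinate structure is assumed.
- **A matching lower bound.** For suitable factors, every learner needs $\Omega(\sqrt{d\Delta/\log d})$ i.i.d. examples to reach constant accuracy (Theorem 7).
- **The cost of sharing a representation.** When $E=\ell_2^k$ indexes $k$ tasks, we find the worst case up to absolute constants (Theorem 8).
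- **Failure for a standard group norm.** The norm $\ell_2(\ell_1)$ has $\Delta=O(\log d)$, but its factorization norm has $\Delta\ge\exp(c\log^{1/5}d)$ (Theorem 9). The proof also limits a Banach space approach to lower bounds for locally decodable codes (Corollary 11).

| $E$ | $F$ | $\Delta(E\otimes F)$ |
|---|---|---|
| $\ell_2^k$ | $\ell_1^d$ or $\ell_2^d$ | at most $\log d$, by [19] |
| $\ell_2^k$ | worst case | $\sqrt{k\Delta}$ |
| worst case | worst case | between $\sqrt{d\Delta/\log d}$ and $\sqrt{d\Delta\log d}$ |
| $\ell_2(\ell_1)$ | $\ell_2(\ell_1)$ | between $\exp(c\log^{1/5}d)$ and $\sqrt d\log d$ |

*Table 1: Optimal ranges, up to constant factors. The theorems give the admissible parameters.*

Our results concern sample complexity and regret. We do not claim that the regularizers can be evaluated efficiently. We also leave open the gaps in the last two rows of Table 1.

### 1.2 Related work

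**Factorization norms.** These norms were proposed as regularizers by Bach, Mairal and Ponce [3]. Sparse versions were studied by Richard, Obozinski and Vert [25]. In Banach space theory, projective tensor products are known to destroy finite cotype [7, 13]. That qualitative failure is compatible with logarithmic learning bounds, so it does not answer our question.

**Strong convexity.** The equivalence between strongly convex functions and martingale inequalities goes back to Pisier [24]. It was adapted to online learning in [27, 14]. Juditsky and Nemirovski [18] develop a calculus of such functions for subspaces, quotients and direct sums. The Schatten norms are treated in [4].

**Random operators.** Latała [21], Bandeira et al. [5] and Aden-Ali [1] bound injective norms of random sums by volumetric or Gaussian smoothing arguments, for $\ell_p$ factors with $p\ge2$. For Euclidean matrices these arguments give the type 2 constant $d^{1/4}$ up to logarithms, while the true order is $\sqrt{\log d}$. Our upper bound in Theorem 8 uses Gaussian smoothing too. Our lower bounds show that the exponent $1/4$ is correct if the factors are only assumed to have logarithmic range. We do not settle the corresponding question for Euclidean tensors of order three, raised in [5].

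**Codes and proofs.** Briët, Naor and Regev [7] and Briët [6] connect tensor norms with locally decodable codes. Our construction does not use such codes. It combines a signed estimator with standard tools from probabilistically checkable proofs [22, 2, 23, 9]. Group norms appear in the analysis of two-prover games in [10].

### 1.3 Organization

Section 2 sets up the framework and three lemmas. Section 3 treats general factorization norms, Section 4 multi-task learning, and Section 5 group norms. The longer proofs are in the appendix.

## 2 Preliminaries and Techniques

### 2.1 Notation

All spaces are real and finite dimensional. We write $\|\cdot\|_\star$ for a dual norm and $|\cdot|$ for the Euclidean norm of a vector or tensor. The letters $c,C$ denote positive absolute constants, unless $c$ is introduced as a variable. For a matrix $X$ put $X(u,v)=u^\top Xv$. The dual of the factorization norm is

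$$\|X\|_\star=\max\{X(u,v):\|u\|_E\le1,\ \|v\|_F\le1\}.$$

The vector $\epsilon=(\epsilon_1,\dots,\epsilon_T)$ has the uniform law $\mu_0$ on $\{\pm1\}^T$. A sequence $(X_t)$ is *predictable* if $X_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. For such a sequence we write $V=\sum_t\|X_t\|_\star^2$.

### 2.2 Strong convexity and martingales

A function $f$ on the unit ball of $E$ is *$1$-strongly convex* if, for all $w,w'$ in the ball and $\alpha\in[0,1]$,

$$f(\alpha w+(1-\alpha)w')\le\alpha f(w)+(1-\alpha)f(w')-\tfrac12\alpha(1-\alpha)\|w-w'\|^2 .$$

Let $\Delta(E)$ be the infimum of $\sup f-\inf f$ over closed functions of this kind. Two antipodal points give $\Delta(E)\ge\frac12$, and John's theorem gives $\Delta(E)\le\frac12\dim E$.

The following is a form of Pisier's theorem [24]. We prove it in Appendix A.1.

**Lemma 1.** *The infimum defining $\Delta(E)$ is attained. Every martingale $(w_t)$ in the unit ball of $E$ satisfies*

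$$\mathbb E\sum_t\|w_t-w_{t-1}\|^2\le2\Delta(E).\tag{1}$$

*Moreover, with the supremum taken over all finite predictable sequences,*

$$\Delta(E)=\sup\ \mathbb E\Big[\Big\|\sum_t\epsilon_tX_t\Big\|_\star-\frac V2\Big].\tag{2}$$

In particular, if $\mathbb E\|\sum_t\epsilon_tX_t\|_\star\le K\sqrt{\mathbb EV}$ always holds, then $\Delta(E)\le K^2/2$.

### 2.3 Machine learning implications

Consider linear predictors in the unit ball of a norm, instances in the dual unit ball, and a convex $1$-Lipschitz loss. By the regret and generalization theorems of [19], mirror descent has regret at most $\sqrt{2\Delta T}$, and empirical risk minimization has expected excess risk $O(\sqrt{\Delta/T})$.

For lower bounds, say that a space *shatters $n$ instances with margin $\gamma$* if there are $X_1,\dots,X_n$ in the dual unit ball with the following property. For every $b\in\{\pm1\}^n$, some $W$ in the unit ball satisfies $b_i\langle W,X_i\rangle\ge\gamma$ for all $i$.

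**Proposition 2.** *In that case $\Delta\ge\gamma^2n/2$. Moreover, for every $T\ge n$, every algorithm has expected excess risk at least $c\gamma\sqrt{n/T}$ under the absolute loss, for some distribution.*

*Proof.* For the first claim, apply (2) to $\gamma X_1,\dots,\gamma X_n$.

The image of the unit ball under $W\mapsto(\langle W,X_i\rangle)_i$ is convex and has support function at least $\gamma\|\cdot\|_1$. It therefore contains $[-\gamma,\gamma]^n$. With labels $\pm\gamma$, clipping and randomized rounding turn the absolute loss into $2\gamma$ times the classification error. The standard agnostic lower bound for $n$ shattered points [8, Chapter 14] now applies. ∎

### 2.4 Three lemmas

The first lemma uses a regularizer to split a measure into pieces that have small variance in every direction. Euclidean decompositions of this kind are due to Eldan [12].

**Lemma 3.** *Let $u(\epsilon)$ and $v(\epsilon)$ lie in the unit balls of $E$ and $F$, and let $\rho>0$. There is a finite mixture $\mu_0=\sum_j\pi_j\mu_j$ such that*

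$$\sum_j\pi_j\,\mathrm{KL}(\mu_j\|\mu_0)\le\frac{2(\Delta(E)+\Delta(F))}{\rho},$$

*and, for all $j$ and all dual vectors $x,y$,*

$$\mathrm{Var}_{\mu_j}\langle x,u\rangle\le\rho\|x\|_\star^2,\qquad \mathrm{Var}_{\mu_j}\langle y,v\rangle\le\rho\|y\|_\star^2 .$$

*Proof.* Let $f,g$ be optimal regularizers for $E,F$, and put

$$\Phi(\mu)=\frac2\rho\big[f(\mathbb E_\mu u)+g(\mathbb E_\mu v)\big]-\mathrm{KL}(\mu\|\mu_0).$$

A finite closed convex function on a polytope is continuous [26, Theorem 10.2]. So $\Phi$ is continuous, and the convex hull of its graph is compact. Hence some finite mixture with positive weights and barycenter $\mu_0$ maximizes $\sum_j\pi_j\Phi(\mu_j)$. Comparison with the trivial mixture gives the entropy bound.

Fix $j$ and $x$ with $\|x\|_\star=1$. Let $h=\langle x,u-\mathbb E_{\mu_j}u\rangle$ and $s=\mathbb E_{\mu_j}h^2$. Since $|h|\le2$, we can split $\mu_j$ equally into the probability measures $(1\pm h/2)\mu_j$. This raises the average relative entropy by at most $s/4$.

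The two means of $u$ differ by $\mathbb E_{\mu_j}[hu]$, whose norm is at least $s$. So the average of $f$ rises by at least $s^2/8$, and the average of $g$ does not fall. Maximality gives $(2/\rho)s^2/8\le s/4$, that is, $s\le\rho$. The argument for $v$ is the same. ∎

The second lemma controls quadratic forms. Its exponential form lets us change the measure at a cost that is *added* to the dimension term. Working with many copies of one vector is an idea familiar from quantum arguments for codes [20].

**Lemma 4.** *Let $(H_t)$ be predictable symmetric $D\times D$ matrices, and put*

$$\Xi=\sup_{a\in\mathbb R^D}\Big\{\sum_t\epsilon_t\,a^\top H_ta-\frac12\sum_t\big(|H_ta|^2+(a^\top H_ta)^2\big)-(|a|^2+1)\log(2D+2)\Big\}.$$

*Then $\mathbb Ee^\Xi\le1$. Consequently $\mathbb E_\mu\Xi\le\mathrm{KL}(\mu\|\mu_0)$ for every $\mu$.*

*Proof.* For symmetric $A,K$ and a random sign $\epsilon_1$, Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{A+\epsilon_1K}\le\operatorname{tr}e^{A+K^2/2}$; see [28]. For $N\ge1$, let $K_t$ act on $(\mathbb R^{D+1})^{\otimes N}$ as the sum of $N$ copies of $H_t\oplus0$, one on each factor. By induction on $t$, the variable

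$$Y_N=\operatorname{tr}\exp\Big(\sum_t\epsilon_tK_t-\frac12\sum_tK_t^2\Big)$$

has mean at most $(D+1)^N$.

Given $a$, take $N=\lfloor|a|^2\rfloor+1$ and the unit vector $\psi=\big(a/\sqrt N,\sqrt{1-|a|^2/N}\big)^{\otimes N}$. Then

$$\psi^\top K_t\psi=a^\top H_ta,\qquad |K_t\psi|^2=|H_ta|^2+(1-1/N)(a^\top H_ta)^2 .$$

Therefore $e^\Xi\le\sum_{N\ge1}(2D+2)^{-N}Y_N$, and the mean of this sum is at most $1$. The last claim is the variational formula for relative entropy. ∎

The third lemma supplies our hard examples. It says that exponentially many long random atoms can be added to the Euclidean ball while keeping a good regularizer. The proof is in Appendix A.2.

**Lemma 5.** *Let $a_b\in\mathbb R^D$, $b\in\{\pm1\}^n$, be independent, with $\mathbb Ee^{\langle x,a_b\rangle}\le e^{\nu|x|^2/2}$ for all $x$. Let the unit ball of $F$ be the convex hull of the Euclidean unit ball and the points $\pm a_b$. With probability at least $0.99$,*

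$$\Delta(F)\le C(1+\nu n+\log D).$$

## 3 Matrix Regularization by Factorization

**Theorem 6 (Upper bound).** *Let $D=\dim E+\dim F$ and $\Delta=\Delta(E)+\Delta(F)$. Then*

$$\Delta(E\otimes F)\le200\sqrt{\Delta\,D\log(2D+2)} .$$

*Proof.* Fix a predictable sequence $(X_t)$. Choose $u(\epsilon),v(\epsilon)$ in the unit balls so that $\|\sum_t\epsilon_tX_t\|_\star=\sum_t\epsilon_tX_t(u,v)$. Apply Lemma 3 and fix one component $\mu$. Let $\kappa=\mathrm{KL}(\mu\|\mu_0)$, and let $\bar u,\bar v$ be the means under $\mu$. We bound the four terms of

$$X_t(u,v)=X_t(u,\bar v)+X_t(\bar u,v)-X_t(\bar u,\bar v)+X_t(u-\bar u,v-\bar v).$$

*The first three terms.* Put $\theta_t=\mathbb E_\mu[\epsilon_t\mid\epsilon_{<t}]$. The chain rule and Pinsker's inequality give $\mathbb E_\mu\sum_t\theta_t^2\le2\kappa$. With $u_t=\mathbb E_\mu[u\mid\epsilon_{\le t}]$, inequality (1) yields

$$\begin{aligned}\mathbb E_\mu\sum_t\epsilon_tX_t(u,\bar v)&=\mathbb E_\mu\sum_t\big[\epsilon_tX_t(u_t-u_{t-1},\bar v)+\theta_tX_t(u_{t-1},\bar v)\big]\\&\le\mathbb E_\mu\sum_t\|X_t\|_\star\big(\|u_t-u_{t-1}\|+|\theta_t|\big)\\&\le\mathbb E_\mu V+\Delta(E)+\kappa .\end{aligned}$$

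In the same way, the second term contributes at most $\mathbb E_\mu V+\Delta(F)+\kappa$, and the third at most $\mathbb E_\mu V+\kappa$.

*The last term.* Let $\Sigma_1,\Sigma_2$ be the covariance matrices of $u,v$ under $\mu$. Using pseudoinverses, write $u-\bar u=\Sigma_1^{1/2}\xi$ and $v-\bar v=\Sigma_2^{1/2}\zeta$, where $\mathbb E_\mu(|\xi|^2+|\zeta|^2)\le D$. Set

$$A_t=\Sigma_1^{1/2}X_t\Sigma_2^{1/2},\qquad H_t=\frac1{2\rho}\begin{pmatrix}0&A_t\\A_t^\top&0\end{pmatrix},\qquad a=\sqrt\rho\,(\xi,\zeta).$$

Then $a^\top H_ta=X_t(u-\bar u,v-\bar v)$, which is at most $4\|X_t\|_\star$ in absolute value.

Lemma 3 says that $x^\top\Sigma_1x\le\rho\|x\|_\star^2$ for all $x$. Taking $x=X_t(v-\bar v)$ gives $|A_t\zeta|^2\le4\rho\|X_t\|_\star^2$. The same bound holds for $|A_t^\top\xi|^2$, so $|H_ta|^2\le2\|X_t\|_\star^2$. With $\ell=\log(2D+2)$, Lemma 4 now gives

$$\mathbb E_\mu\sum_t\epsilon_tX_t(u-\bar u,v-\bar v)\le9\,\mathbb E_\mu V+(\rho D+1)\ell+\kappa .$$

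*Putting the terms together.* Add the four bounds and average over the mixture:

$$\mathbb E\Big\|\sum_t\epsilon_tX_t\Big\|_\star\le12\,\mathbb EV+\frac{8\Delta}\rho+\rho D\ell+\Delta+\ell .$$

Choose $\rho=\sqrt{8\Delta/(D\ell)}$. Since $\Delta$ and $\ell$ both lie in $[1,D]$, the terms after $12\,\mathbb EV$ sum to at most $8\sqrt{\Delta D\ell}$. Applying this inequality to $X_t/24$ and using (2) gives $\Delta(E\otimes F)\le192\sqrt{\Delta D\ell}$. ∎

For example, $\Delta(\ell_p^d\otimes\ell_q^d)=O(\sqrt d\log d)$ for all $p,q\in[1,2]$. The same bound holds for any two factors of logarithmic range. Particular norms can do much better, as the trace norm does, but the general rule cannot.

**Theorem 7 (Lower bound).** *Let $d\ge2$ and $C\log d\le\Delta\le d$. There are spaces $E,F$ of dimension at most $d$, with $\Delta(E),\Delta(F)\le\Delta$, such that $E\otimes F$ shatters at least $c\sqrt{d\Delta/\log d}$ instances with margin $1/18$.*

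*Proof.* We first construct spaces of range $O(\log d)$ for which $n=\lfloor c\sqrt d\rfloor$ instances are shattered, assuming $d$ is large.

Let $u_b$, $b\in\{\pm1\}^n$, be independent and uniform in $\{\pm d^{-1/2}\}^d$. Independently, let $A_1,\dots,A_n$ be $d\times d$ matrices with independent $N(0,1/d)$ entries. Write $A(b)=\sum_ib_iA_i$. With probability at least $0.9$, for all $i,b,b'$,

$$\|A_i\|_{\rm op}\le3,\qquad\|A(b)\|_{\rm op}\le3\sqrt n,\qquad\big|\langle A_iu_b,A(b')u_{b'}\rangle-b_i'\langle u_b,u_{b'}\rangle\big|\le\tfrac12 .\tag{3}$$

Indeed, each norm bound fails with probability at most $e^{-d/2}$. For the last bound, condition on the vectors $u_b$. The Gaussian matrix $(A_1\cdots A_n)$ preserves the inner product of the unit vectors $e_i\otimes u_b$ and $b'\otimes u_{b'}/\sqrt n$ to within $1/(2\sqrt n)$, except with probability $4e^{-c'd/n}$ for an absolute $c'>0$. A union bound over the $n4^n$ triples succeeds when $c$ is small.

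Define $E$ and $F$ as in Lemma 5, with atoms $\sqrt n\,u_b$ and $A(b)u_b$ respectively. The lemma applies to $E$ with $\nu=n/d$. Conditionally on matrices satisfying the norm bounds, it applies to $F$ with $\nu=9n/d$. So for some outcome (3) holds and $\Delta(E),\Delta(F)\le C'\log d$.

Put $X_i(u,v)=\langle A_iu,v\rangle/(9\sqrt n)$. To bound $\|X_i\|_\star$, it suffices to let each argument be an atom or a Euclidean unit vector. In all four cases (3) gives a value of at most $1$. Also by (3),

$$b_iX_i\big(\sqrt n\,u_b,A(b)u_b\big)\ge\tfrac1{18}.$$

For general $\Delta$, let $s=\lfloor\Delta/(C'\log d)\rfloor$. Carry out the construction in dimension $\lfloor d/s\rfloor$, and replace each space by the $\ell_\infty$-sum of $s$ copies. The sum of the $s$ regularizers is $1$-strongly convex and has range at most $\Delta$. The forms $(u,v)\mapsto X_i(u^{(j)},v^{(j)})$, $j\le s$, are shattered by choosing atoms in each block separately. Their number is of order $s\sqrt{d/s}=\sqrt{ds}$. ∎

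By Proposition 2, factors of logarithmic range can thus force excess risk of order $d^{1/4}/\sqrt T$. Theorem 6 attains this rate up to a factor $\sqrt{\log d}$, even online.

## 4 Multi-task learning

Let the $k$ rows of $W$ be the predictors of $k$ tasks. A bound on $\|W\|_{\ell_2^k\otimes F}$ says that the rows are combinations of shared predictors that are small in $F$. The choice $F=\ell_1^d$ gives shared feature selection, and $F=\ell_2^d$ gives a shared subspace. These are the two multi-task regularizers of [19] that couple the tasks. Their range grows at most logarithmically with $k$. The next theorem gives the general rule, which does not involve the number of features.

**Theorem 8 (Multi-task regularization).** *For every space $F$,*

$$\Delta(\ell_2^k\otimes F)\le4\Delta(F)+3\sqrt{k\,\Delta(F)} .$$

*Conversely, let $k\ge2$ and $C\log k\le\Delta\le k$. There is a space $F$ of dimension at most $k^2$, with $\Delta(F)\le\Delta$, such that $\ell_2^k\otimes F$ shatters at least $c\sqrt{k\Delta}$ instances with margin $1$.*

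*Proof.* Choose $u(\epsilon),v(\epsilon)$ as in Theorem 6. Let $\tilde u=u+\sigma g$, where $g$ is an independent standard Gaussian vector. The mutual information between $\tilde u$ and $\epsilon$ is at most $1/(2\sigma^2)$. Put

$$v_t=\mathbb E[v\mid\tilde u,\epsilon_{\le t}],\qquad\theta_t=\mathbb E[\epsilon_t\mid\tilde u,\epsilon_{<t}].$$

As before, $\mathbb E\sum_t\theta_t^2\le\sigma^{-2}$. Since $g$ is centered,

$$\mathbb E\sum_t\epsilon_tX_t(u,v)=\mathbb E\sum_t\epsilon_tX_t(\tilde u,v_t-v_{t-1})+\mathbb E\sum_t\theta_tX_t(\tilde u,v_{t-1}).$$

We have $\mathbb E[|\tilde u|^2\mid\epsilon]\le1+k\sigma^2$. By Cauchy–Schwarz and (1), the first sum on the right is at most $\sqrt{2\Delta(F)(1+k\sigma^2)\mathbb EV}$. By Jensen's inequality,

$$\mathbb E\,X_t(\tilde u,v_{t-1})^2\le\mathbb E\,X_t(\tilde u,v)^2\le(1+\sigma^2)\,\mathbb E\|X_t\|_\star^2 ,$$

so the second sum is at most $\sqrt{(1+\sigma^{-2})\mathbb EV}$. Lemma 1 gives

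$$\Delta(\ell_2^k\otimes F)\le2\Delta(F)(1+k\sigma^2)+1+\sigma^{-2}.$$

Take $\sigma^{-2}=\sqrt{2k\Delta(F)}$ and use $\Delta(F)\ge\frac12$.

For the converse, let $n=\lceil c\sqrt{k\Delta}\rceil$. Let $u_b$, $b\in\{\pm1\}^n$, be independent and uniform in $\{\pm k^{-1/2}\}^k$. Apply Lemma 5 to the atoms $b\otimes u_b\in\mathbb R^n\otimes\mathbb R^k$, with $\nu=n/k$. For some outcome,

$$\Delta(F)\le C'\big(1+n^2/k+\log(nk)\big)\le\Delta .$$

Put $X_i(u,v)=\langle e_i\otimes u,v\rangle$. Then $|X_i(u,v)|\le|u||v|$ and $X_i(u,b\otimes u_b)=b_i\langle u,u_b\rangle$. Hence $\|X_i\|_\star\le1$ and $X_i(u_b,b\otimes u_b)=b_i$. ∎

## 5 Group norms

The hard norms above are random and have exponentially many atoms. One might hope that norms built from $\ell_1$ and $\ell_2$ still give polylogarithmic bounds. We now show that they need not.

Let $G_s$ be the space of $s\times s$ arrays with the group norm $\|\cdot\|_{1,2}$, the Euclidean norm of the vector of $\ell_1$ norms of the columns. The group norm theorem of [19] gives $\Delta(G_s)=O(\log s)$.

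**Theorem 9 (Group norms).** *Let $n$ be a sufficiently large power of two and let $s\ge\exp(C\log^5n)$. There are unit vectors $u_b\in G_s$, $b\in\{\pm1\}^n$, and bilinear forms $X_1,\dots,X_n$ on $G_s$ such that*

$$\|X_i\|_\star\le1+\frac1n,\qquad X_i(u_b,u_b)=b_i .$$

*In particular, $\Delta(G_s\otimes G_s)\ge\exp(c\log^{1/5}s)$ for all large $s$.*

Think of the columns as questions and the rows as answers. The vector $u_b$ selects one short answer to each question. The main step is to recover $b_i$ from two short answers by a kernel of bounded operator norm.

Let $n=2^h\ge4$. Fix vectors $r_c\in\{\pm1\}^n$, $c\in\{0,1\}^{4h}$, whose coordinates are $4$-wise independent uniform signs when $c$ is uniform. Random polynomials of degree at most three over the field with $n$ elements give such a family. Put $L=2h$. A *seed* is a uniform tuple $z=(c_{l,j})_{l\le L,\,j\le4}$. The *sketch* of $b$ is

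$$\alpha_z(b)=\big(\langle r_{c_{l,j}},b\rangle\big)_{l,j}\in[-n,n]^{4L}.$$

**Lemma 10 (Signed estimator).** *There are functions $K_i(z,\alpha;z',\alpha')$, bounded in absolute value by $\Lambda=2Ln^{2L+1}$ for $\alpha,\alpha'\in[-n,n]^{4L}$, with the following property. For every $b\in\{\pm1\}^n$ and independent seeds $z,z'$, the kernel $H(z,z')=K_i(z,\alpha_z(b);z',\alpha_{z'}(b))$ satisfies*

$$\mathbb EH=b_i,\qquad\big|\mathbb E\,f(z)H(z,z')g(z')\big|\le(1+n^{-3/2})\|f\|_{L_2}\|g\|_{L_2}\quad\text{for all }f,g .$$

*Proof.* Put $D_l=I-\frac14\sum_jr_{c_{l,j}}r_{c_{l,j}}^\top$, and define $D_l'$ from $z'$ in the same way. Let $Y_1,\dots,Y_{2L}$ be the interleaved list $D_1,D_1',\dots,D_L,D_L'$. Telescoping gives

$$b_i-e_i^\top Y_1\cdots Y_{2L}\,b=\sum_{j=1}^{2L}e_i^\top Y_1\cdots Y_{j-1}\,(I-Y_j)b .$$

Each vector $(I-Y_j)b$ is an average of four vectors $r_c$, each multiplied by an entry of one of the sketches. Substituting the entries of $\alpha,\alpha'$ in the right side defines $K_i$. The bound $\Lambda$ follows from $\|Y_j\|_{\rm op}\le n$. The $Y_j$ are independent and centered, so $\mathbb EH=b_i$.

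By $4$-wise independence, $\mathbb E\langle A,D_l\rangle^2\le\frac12|A|^2$ for every matrix $A$. The second moment operator of $D_1\otimes\cdots\otimes D_L$ is the tensor product of those of its factors, so its norm is at most $2^{-L}$. By duality, the tensors

$$P=\mathbb E[f(z)D_1\otimes\cdots\otimes D_L],\qquad Q=\mathbb E[g(z')D_1'\otimes\cdots\otimes D_L']$$

satisfy $|P|\le2^{-L/2}\|f\|_{L_2}$ and $|Q|\le2^{-L/2}\|g\|_{L_2}$. Because the two seeds alternate, every internal index of the matrix product occurs once in $P$ and once in $Q$:

$$\mathbb E\big[f\,g\;e_i^\top Y_1\cdots Y_{2L}b\big]=\sum_{j_1,\dots,j_{2L}}P_{i,j_1,\dots,j_{2L-1}}\,Q_{j_1,\dots,j_{2L}}\,b_{j_{2L}} .$$

By Cauchy–Schwarz, this is at most $\sqrt n\,|P||Q|\le n^{-3/2}\|f\|_{L_2}\|g\|_{L_2}$ in absolute value. ∎

The telescoping product is that of Gross's golfing scheme [16]. In that scheme each step uses enough samples to shrink the error. Here each step uses four samples, and the variance of the error grows. It is the interleaving that makes the error small as an operator.

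Lemma 10 controls the kernel only when all sketches come from one sign vector. Appendix A.3 completes the proof of Theorem 9 by attaching to each sketch a short algebraic proof of that fact.

The theorem has a consequence for classical sequence spaces. Let $L_4^N$ be $\mathbb R^N$ with the $L_4$ norm of the uniform probability measure.

**Corollary 11.** *For $n$ as in Theorem 9 and some $N\le\exp(C\log^5n)$, there are words $w_b\in\{\pm1\}^N$ and $4$-linear forms $T_i$ on $L_4^N$, of norm at most $1+1/n$, with $T_i(w_b,w_b,w_b,w_b)=b_i$. Hence $\ell_1^n$ embeds with distortion $1+1/n$ into the $4$-linear forms on $\ell_4^N$.*

*Proof.* In Appendix A.3 the norm is normalized as $\|u\|^2=\mathbb E_\omega\|u(\omega,\cdot)\|_1^2$, and $u_b(\omega,\cdot)$ is the indicator of one answer. Assign to the answers $\sigma$ distinct characters $\chi_\sigma$ of a Boolean cube of minimal size. For a function $F(\omega,x)$ put $\hat F(\omega,\sigma)=\mathbb E_xF(\omega,x)\chi_\sigma(x)$. The inequalities of Bessel and Hölder give $\|\hat F_1\hat F_2\|\le\|F_1\|_{L_4}\|F_2\|_{L_4}$.

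Define $T_i(F_1,\dots,F_4)=X_i(\hat F_1\hat F_2,\hat F_3\hat F_4)$. Let $w_b(\omega,\cdot)$ be the character of the answer selected by $u_b$, so that $\hat w_b\hat w_b=u_b$. Finally, evaluating at $b=\operatorname{sign}(a)$ shows that $\|a\|_1\le\|\sum_ia_iT_i\|\le(1+1/n)\|a\|_1$. ∎

Locally decodable codes give embeddings of this kind with constant distortion [7, 6]. Efremenko's codes [11] give $N=\exp\exp(O(\sqrt{\log n\log\log n}))$. The authors of [7] suggested that the geometry of tensor norms might lead to better lower bounds for codes. By Corollary 11, an argument that uses only the existence of the embedding cannot prove more than a quasi-polynomial lower bound for four queries. Our forms are not local decoders, and we claim no new codes.

## References

[1] I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580, 2025.

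[2] S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 2003.

[3] F. Bach, J. Mairal and J. Ponce. Convex sparse matrix factorizations. Technical report, 2008.

[4] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[5] A. Bandeira, S. Gopi, H. Jiang, K. Lucca and T. Rothvoss. A geometric perspective on the injective norm of sums of random tensors. arXiv:2411.10633, 2024.

[6] J. Briët. On embeddings of $\ell_1^k$ from locally decodable codes. arXiv:1611.06385, 2016.

[7] J. Briët, A. Naor and O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. arXiv:1208.0539, 2012.

[8] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[9] I. Dinur and P. Harsha. Composition of low-error 2-query PCPs using decodable PCPs. *SIAM J. Comput.*, 2013.

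[10] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[11] K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 2012.

[12] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.

[13] Z. Fang, Y. Xu, Q. Liu and Y. Li. Cotype of triple projective tensor products of Hilbert spaces. arXiv:2612.23743, 2026.

[14] K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

[15] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, 1999.

[16] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 2011.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

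[18] A. Juditsky and A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

[19] S. Kakade, S. Shalev-Shwartz and A. Tewari. Regularization techniques for learning with matrices. arXiv:0910.0610, 2009.

[20] I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *J. Comput. System Sci.*, 2004.

[21] R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.

[22] C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

[23] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 2010.

[24] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.

[25] E. Richard, G. Obozinski and J.-P. Vert. Tight convex relaxations for sparse matrix factorization. *NIPS*, 2014.

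[26] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[27] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. arXiv:1107.4080, 2011.

[28] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Technical Proofs

### A.1 Proof of Lemma 1

Let $f$ be $1$-strongly convex, and let $w$ be a random point of the ball with mean $\bar w$. Apply the definition to $w$ and $\bar w$, take expectations, and use Jensen's inequality on the left. Dividing by $\alpha$ and letting $\alpha\to0$ gives

$$\mathbb Ef(w)\ge f(\bar w)+\tfrac12\mathbb E\|w-\bar w\|^2 .$$

Applying this conditionally at each step and summing proves (1).

Let $M$ be the supremum in (2). Choose $w(\epsilon)$ in the ball to norm $\sum_t\epsilon_tX_t$, and put $w_t=\mathbb E[w\mid\epsilon_{\le t}]$. By (1),

$$\mathbb E\Big\|\sum_t\epsilon_tX_t\Big\|_\star=\mathbb E\sum_t\epsilon_t\langle X_t,w_t-w_{t-1}\rangle\le\tfrac12\mathbb EV+\Delta(E).$$

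Thus $M\le\Delta(E)$.

Conversely, let $U(Z)=\sup\mathbb E[\|Z+\sum_t\epsilon_tX_t\|_\star-V/2]$. Then $\|Z\|_\star\le U(Z)\le\|Z\|_\star+M$. So the conjugate $f=U^\star$ is closed and takes values in $[-M,0]$ on the unit ball. Adding a first step to a sequence shows that

$$\tfrac12U(Z+X)+\tfrac12U(Z-X)\le U(Z)+\tfrac12\|X\|_\star^2 .$$

By the Fenchel–Young inequality, for all $Z$ and $X$,

$$\frac{f(w)+f(w')}2\ge\Big\langle\frac{w+w'}2,Z\Big\rangle-U(Z)+\Big\langle\frac{w-w'}2,X\Big\rangle-\frac12\|X\|_\star^2 .$$

The supremum of the right side is $f(\frac{w+w'}2)+\frac18\|w-w'\|^2$. This is strong convexity at midpoints. On each segment, $f$ minus the corresponding quadratic is bounded and midpoint convex, hence convex. So $f$ is $1$-strongly convex with range at most $M$. ∎

### A.2 Proof of Lemma 5

The dual norm is $\|x\|_\star=\max(|x|,\|\phi(x)\|_\infty)$, where $\phi(x)=(\langle x,a_b\rangle)_b$. Put $\tau=8\sqrt{\nu n}$. We claim that, with probability at least $0.99$,

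$$\#\{b:|\langle x,a_b\rangle|>\tau|x|\}<D\quad\text{for every }x.\tag{4}$$

If (4) fails, some signed sum of $D$ distinct atoms has length greater than $D\tau$. This sum has inner product greater than $D\tau/2$ with some point of a fixed $\frac12$-net of the sphere, of size at most $5^D$. A union bound gives probability at most $(10\cdot2^ne^{-\tau^2/(8\nu)})^D<0.01$.

Assume (4). Let $p=\max(2,\log2D)$, and let $\Psi_\theta(y)$ be the squared $\ell_p$ distance from $y$ to the cube $\{\|\cdot\|_\infty\le\theta\}$. The smoothness inequality for $\|\cdot\|_p^2$ [4], applied to $y$ minus its nearest point in the cube, gives

$$\tfrac12\Psi_\theta(y+y')+\tfrac12\Psi_\theta(y-y')\le\Psi_\theta(y)+(p-1)\|y'\|_p^2.\tag{5}$$

For a predictable sequence $(X_t)$, put

$$Z_t=\sum_{j\le t}\epsilon_jX_j,\qquad\theta_t=\tau\max_{j\le t}\big(|Z_{j-1}|+|X_j|\big),\qquad\theta_0=0.$$

The thresholds are predictable and nondecreasing. By (4), there are at most $2D$ coordinates at which one of the two vectors $\phi(Z_{t-1}\pm X_t)$ exceeds $\theta_t$ in absolute value. Apply (5) on these coordinates only. There $\phi(X_t)$ has $\ell_p$ norm at most $e\|X_t\|_\star$. Restoring the other coordinates and lowering the threshold can only increase the right side. Hence

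$$\mathbb E\,\Psi_{\theta_t}(\phi(Z_t))\le\mathbb E\,\Psi_{\theta_{t-1}}(\phi(Z_{t-1}))+e^2p\,\mathbb E\|X_t\|_\star^2 .$$

Now $\|Z_T\|_\star\le|Z_T|+\theta_T+\Psi_{\theta_T}(\phi(Z_T))^{1/2}$. Doob's inequality gives $\mathbb E\theta_T\le3\tau\sqrt{\mathbb EV}$. Therefore

$$\mathbb E\|Z_T\|_\star\le(1+3\tau+e\sqrt p)\sqrt{\mathbb EV},$$

and Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 9

We use the following form of the theorem of Arora and Sudan [2].

**Low-degree test.** *There is an absolute constant $C_0$ with this property. Let $m\ge2$, $J\ge1$, $0<\delta\le\frac12$, and let $q\ge(mJ/\delta)^{C_0}$ be prime. Suppose that $f:\mathbb F_q^m\to\mathbb F_q$ has line agreement*

$$\mathbb E_{a,a'\in\mathbb F_q^m}\ \max_{\deg g\le J}\ \Pr_{x\in\mathbb F_q}\big[g(x)=f(a+xa')\big]\ge\delta .$$

*Then $f$ agrees with some polynomial of total degree at most $J$ on at least a $\delta^{C_0}$ fraction of $\mathbb F_q^m$.*

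With $h$ and $\Lambda$ as in Lemma 10, set

$$m=5h+1,\qquad J=9h,\qquad M=n^2\Lambda,\qquad\delta=\frac1{n^2\Lambda M^2},\qquad\eta=\frac{\delta^{C_0}}4 .$$

Let $q$ be a prime between $(mJ/\delta)^{C_1}$ and twice that number, where $C_1$ is a sufficiently large absolute constant. Then $\log q=O(h^2)$. We repeatedly use the Schwartz–Zippel bound on the zeros of a polynomial; see [15].

**Step 1: Encoding.** Index the coordinates of $b$ by $y\in\{0,1\}^h$. Let $R(c,y)$ be the multilinear polynomial over $\mathbb F_q$ that equals $r_c(y)$ on Boolean inputs.

Let $P$ be a polynomial of degree at most $J$ in $m$ variables. Setting its first variable to $0,\dots,2h+1$ gives $2h+2$ polynomials in $(c,y)$. Call them $B,A_1,\dots,A_h,S_0,\dots,S_h$. We call $P$ *valid* if the following polynomial identities hold:

$$\begin{aligned}B(0,y)^2-1&=\sum_jy_j(1-y_j)A_j(0,y),\\S_h(c,y)&=R(c,y)B(0,y),\\S_{j-1}(c,y)&=S_j(c,y)|_{y_j=0}+S_j(c,y)|_{y_j=1}\qquad(1\le j\le h).\end{aligned}\tag{6}$$

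We need three facts.

- A valid $P$ defines a sign vector $b(P)=(B(0,y))_{y\in\{0,1\}^h}$. For Boolean $c$ we have $S_0(c,0)=\langle r_c,b(P)\rangle$ modulo $q$.
- Every $b$ equals $b(P_b)$ for some valid $P_b$. Take $B$ to be the multilinear extension of $b$. Divide $B^2-1$ successively by the polynomials $y_j(1-y_j)$ to get the $A_j$. The remainder is multilinear and vanishes on the cube, so it is zero. Define the $S_j$ by (6). All these polynomials have degree at most $6h$, and interpolation in the first variable adds at most $2h+1$.
- An invalid $P$ satisfies (6) at a uniform point $(c,y)\in\mathbb F_q^{5h}$ with probability at most $2J/q$.

**Step 2: Questions, answers and forms.** A *question* is a uniform tuple $\omega=(z,c,y,a,a')$. Here $z$ is a seed, $(c,y)\in\mathbb F_q^{5h}$, and $a,a'\in\mathbb F_q^m$.

List the $w=O(h)$ points $p_1,\dots,p_w\in\mathbb F_q^m$ at which $P$ must be evaluated to check (6) at $(c,y)$ and to read the sketch for $z$. Let $\gamma$ be the curve of degree less than $w$ with $\gamma(j)=p_j$. Define

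$$\varphi_\omega(t,x)=\gamma(t)+(a+xa')\prod_{j=1}^w(t-j).$$

An *answer* is a polynomial $\sigma(t,x)$ of degree at most $wJ$ in $t$ and at most $J$ in $x$. We regard $\sigma(j,0)$ as its claim for $P(p_j)$. It is *admissible* for $\omega$ if the claimed values pass the checks and the claimed sketch entries are residues of integers in $[-n,n]$. Write $\alpha(\sigma)$ for these integers.

There are $\exp(O(h^3))$ questions and $\exp(O(h^5))$ answers. On real arrays $u(\omega,\sigma)$ use the norm

$$\|u\|^2=\mathbb E_\omega\|u(\omega,\cdot)\|_1^2 .$$

After rescaling and padding with zeros, this is the norm of $G_s$. Let $u_b(\omega,\cdot)$ be the indicator of $P_b\circ\varphi_\omega$. Then $\|u_b\|=1$.

Draw $(\omega,t,x)$ uniformly with $t\notin\{1,\dots,w\}$, and put $\xi=\varphi_\omega(t,x)$. The point $\xi$ is uniform and independent of $z$. Let $(\omega',t',x')$ be a conditionally independent copy given $\xi$. Then $\xi,z,z'$ are independent. Summing over admissible answers, define

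$$X_i(u,v)=\mathbb E\sum_{\sigma,\sigma'}u(\omega,\sigma)\,v(\omega',\sigma')\,\mathbf 1\{\sigma(t,x)=\sigma'(t',x')\}\,K_i\big(z,\alpha(\sigma);z',\alpha(\sigma')\big).$$

Lemma 10 gives $X_i(u_b,u_b)=b_i$.

It remains to bound $X_i(u,v)$ when $\|u\|,\|v\|\le1$. We may assume that $u,v$ vanish on inadmissible answers. We will set further entries to zero, changing $X_i(u,v)$ by $O(n^{-2})$ in total.

**Step 3: Removing heavy questions.** If $x_1\ne x_2$ and $t_1,t_2\notin\{1,\dots,w\}$, then $\varphi_\omega(t_1,x_1)$ and $\varphi_\omega(t_2,x_2)$ are independent and uniform. So the operator $f\mapsto\mathbb E[f(\xi)\mid\omega]$ has $L_2$ norm at most $q^{-1/2}$ on centered functions. Taking adjoints, every function $g(\omega)$ satisfies

$$\big\|\mathbb E[g\mid\xi]\big\|_{L_2}\le|\mathbb Eg|+q^{-1/2}\|g\|_{L_2}.$$

Let $g(\omega)$ equal $\|u(\omega,\cdot)\|_1$ when this exceeds $M$, and zero otherwise. Then $\mathbb Eg\le1/M$. By Cauchy–Schwarz over $\xi$, these questions contribute at most $\Lambda(1/M+q^{-1/2})=O(n^{-2})$. The same holds for $v$. From now on, all columns of $u$ and $v$ have $\ell_1$ norm at most $M$.

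**Step 4: A short list of polynomials.** For $\lambda\in\mathbb F_q$, put

$$\pi_\xi(\lambda)=\frac1{2M}\,\mathbb E\Big[\sum_\sigma\big(|u(\omega,\sigma)|+|v(\omega,\sigma)|\big)\mathbf 1\{\sigma(t,x)=\lambda\}\ \Big|\ \xi\Big].$$

Then $\sum_\lambda\pi_\xi(\lambda)\le1$. Let $\mathcal L$ be the set of polynomials $P$ of degree at most $J$ with $\mathbb E\,\pi_\xi(P(\xi))\ge\eta$. Two distinct such polynomials agree at $\xi$ with probability at most $J/q$. So if $\mathcal L$ has $l$ distinct members, then $l\eta\le1+l^2J/q$. This fails for $l=\lceil2/\eta\rceil$, and hence $|\mathcal L|\le2/\eta$.

Call an answer *unexplained* if it differs from $P\circ\varphi_\omega$ for every $P\in\mathcal L$. The unexplained answers of $u$ contribute at most $2\Lambda M^2\beta$ to $|X_i(u,v)|$, where

$$\beta=\mathbb E\sum_{\sigma\text{ unexplained}}\frac{|u(\omega,\sigma)|}M\,\pi_\xi(\sigma(t,x)).$$

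We show that $\beta\le3\delta$. Obtain $\pi^\circ_\xi$ from $\pi_\xi$ by deleting the mass at the values $P(\xi)$, $P\in\mathcal L$. For fixed $\omega$, an unexplained answer takes one of these values with probability at most $|\mathcal L|(w+1)J/(q-w)\le\delta$ over $(t,x)$. So replacing $\pi$ by $\pi^\circ$ lowers $\beta$ by at most $\delta$.

Draw a random function $f$, independently at each point $\xi$, from $\pi_\xi^\circ$ with the missing mass spread uniformly over $\mathbb F_q$. For each allowed $t$, the map $x\mapsto\varphi_\omega(t,x)$ is a uniformly random parametrized line, and $\sigma(t,\cdot)$ has degree at most $J$. The weights $|u(\omega,\sigma)|/M$ sum to at most one. Hence $\beta$ is at most $\delta$ plus the expected line agreement of $f$.

Each polynomial of degree at most $J$, whether or not it is in $\mathcal L$, has expected agreement at most $\eta+1/q\le2\eta$ with $f$. By Hoeffding's inequality [17] and a union bound, the probability that some such polynomial has agreement at least $3\eta$ is at most

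$$q^{(J+1)^m}\exp(-2\eta^2q^m)\le\delta .$$

Outside this event, the low-degree test shows that the line agreement of $f$ is less than $\delta$, because $3\eta<\delta^{C_0}$. Thus $\beta\le3\delta$. The same argument applies to $v$. We remove all unexplained answers, at a cost of $O(\Lambda M^2\delta)=O(n^{-2})$.

**Step 5: Applying the signed estimator.** Remove every question for which two members of $\mathcal L$ give the same answer, or an invalid member of $\mathcal L$ passes the checks. These questions have probability $O(|\mathcal L|^2J/q)=O(\delta)$, so the cost is again $O(n^{-2})$.

Each remaining answer comes from a unique valid $P\in\mathcal L$. For such $P$ write $u_P(\omega)=u(\omega,P\circ\varphi_\omega)$, and define $v_P$ likewise. Then $\sum_P|u_P(\omega)|\le\|u(\omega,\cdot)\|_1$. It follows that

$$\sum_P\|u_P\|_{L_2}^2\le1,\qquad\sum_P\|v_P\|_{L_2}^2\le1 .$$

Pairs $P\ne P'$ contribute to $X_i(u,v)$ only when two members of $\mathcal L$ agree at $\xi$. Their total contribution is at most $\Lambda M^2|\mathcal L|^2J/q=O(n^{-2})$.

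When $P=P'$, both sketches are true sketches of the sign vector $b(P)$. Condition on $\xi$, and apply Lemma 10 to the functions $z\mapsto\mathbb E[u_P(\omega)\mid\xi,z]$ and $z'\mapsto\mathbb E[v_P(\omega')\mid\xi,z']$. Average over $\xi$, using Cauchy–Schwarz and Jensen's inequality. Summing over $P$, we obtain

$$|X_i(u,v)|\le(1+n^{-3/2})\sum_P\|u_P\|_{L_2}\|v_P\|_{L_2}+O(n^{-2})\le1+\frac1n$$

for large $n$. The lower bound on $\Delta(G_s\otimes G_s)$ follows from Proposition 2. ∎
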